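\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Concentration of measure for component counts in random graphs with arbitrary independent edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Retain the edges of any finite graph independently, with arbitrary probabilities, and let $Y$ count the components whose vertex sets belong to a given family closed under taking nonempty subsets. Examples are the number of isolated vertices, the number of components with at most $m$ vertices, and the total number of components. With $\mu$ and $\sigma^2$ the mean and variance of $Y$, we prove that $\sigma^2\le C\mu$ and
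\[
\Big|\log Ee^{\theta(Y-\mu)}-\frac{\sigma^2\theta^2}{2}\Big|\le C\sigma^2|\theta|^{15/7}e^{C|\theta|}\quad\mbox{for all real $\theta$,}
\]
where $C$ is an absolute constant. Thus $Y$ satisfies a Bennett type inequality with its true variance, and both tails of $(Y-\mu)/\sigma$ at $t$ equal $\exp(-(1+o(1))t^2/2)$ when $t\to\infty$ and $t=o(\sigma)$, uniformly over all such models. The proof reveals the edges in an adaptive order, and controls what remains by counting the isolated vertices of contracted graphs.
\end{abstract}

{\def\thefootnote{}
\footnotetext{2020 {\em Mathematics Subject Classification}: Primary 60E15; Secondary 05C80, 60F10, 60K35.}
\footnotetext{{\em Keywords}: Concentration inequalities; moderate deviations; isolated vertices; percolation clusters}}

\section{Introduction and main results}

Let $G$ be a finite graph on a vertex set $\V$, with multiple edges allowed but no loops. Let $X_e$ be independent Bernoulli variables indexed by the edges, with arbitrary success probabilities $p_e\in(0,1)$. Call $e$ open if $X_e=1$ and closed otherwise, and let $\Pi$ be the partition of $\V$ into the components of the open subgraph. A family $\A$ of nonempty subsets of $\V$ is {\em hereditary} if it contains every nonempty subset of each of its members. For such a family we study
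\begin{equation}\label{Y}
Y=\sum_{S\in\Pi}1(S\in\A),\qquad\mbox{with}\qquad \mu=EY\quad\mbox{and}\quad\sigma^2=\Var(Y).
\end{equation}
When $\A$ consists of the singletons, $Y$ is the number of isolated vertices. Other choices give the number of components with at most $m$ vertices, the number that miss a given boundary set, and the total number $K$ of components. The sets avoiding one fixed vertex give $K-1$.

For the isolated vertices of the Erd\H{o}s-R\'enyi graph $G(n,p)$, \cite{ggr} used a size bias coupling to bound the left tail of $(Y-\mu)/\sigma$ by $\exp(-t^2\sigma^2/(4\mu))$, and the right tail by $\exp(-kt^2)$ when $np$ has a positive finite limit. Their coupling is unbounded, and they suggested that such examples may have to be handled one at a time. For bounded couplings and their relaxations see \cite{ab}, \cite{bgi} and \cite{cgj}. \cite{raic} gave Cram\'er type bounds for the same count. As each edge affects the isolation of only two vertices, the inequality of \cite{finner} gives Chernoff bounds in terms of $\mu$ for isolated vertices in any graph; see also \cite{glss}.

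That last argument is not available for components of unbounded size, since an edge then meets many potential components. For $K$, central limit theorems are known on lattices \citep{cg,penrose,zhang} and on certain quasi-transitive graphs \citep{amc}, and \cite{puhalskii} obtained moderate and large deviations in $G(n,c/n)$. On a general graph the rank $|\V|-K$ is self-bounding, so the inequality of \cite{blm} applies. Its variance parameter is $|\V|-EK$, however, which is of order $|\V|$ even when $EK$ is bounded. Work on network reliability gives upper tail bounds in terms of $|\V|$ and the minimum cut \citep{lp,karger,hs}.

We show that every count (\ref{Y}) is concentrated on the scale of its own standard deviation, with constants that do not depend on $G$, the $p_e$ or $\A$. Give the edge $e$ the weight $w_e=-\log(1-p_e)$, and write $w(D)$ for the total weight of a set $D$ of edges. Let $\partial S$ be the set of edges with exactly one endpoint in $S$, let $c(S)=w(\partial S)$, and put
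\[
Z=\sum_{S\in\Pi\cap\A}\min\{1,c(S)\}\qquad\mbox{and}\qquad \nu=EZ\le\mu .
\]
Call a real function $F$ of partitions of $\V$ {\em admissible} if merging two blocks changes it by at most $3$, and leaves it unchanged when neither block is in $\A$. We also write $F$ for $F(\Pi)$. Every function of the form
\begin{equation}\label{additive}
F=\sum_{S\in\Pi}f(S)\qquad\mbox{with}\qquad |f(S)|\le 1(S\in\A)
\end{equation}
is admissible, and $Y$ and $Z$ have this form. Throughout, $C$ denotes an absolute constant whose value may change from place to place.

\begin{theorem}\label{thm1}
For every finite graph, all edge probabilities and every hereditary family,
\begin{equation}\label{variance}
\nu/7\le\sigma^2\le C\nu\le C\mu,
\end{equation}
and every admissible $F$ satisfies
\begin{equation}\label{bennett}
\log Ee^{\theta(F-EF)}\le C\sigma^2\theta^2e^{C|\theta|}\qquad\mbox{for all $\theta\in\mathbb{R}$.}
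\end{equation}
\end{theorem}

For sums over components, the leading term is exactly the Gaussian one.

\begin{theorem}\label{thm2}
In the same setting, every $F$ of the form (\ref{additive}), and in particular $F=Y$, satisfies
\begin{equation}\label{cramer}
\Big|\log Ee^{\theta(F-EF)}-\frac{\theta^2}{2}\Var(F)\Big|\le C\sigma^2|\theta|^{15/7}e^{C|\theta|}\qquad\mbox{for all $\theta\in\mathbb{R}$.}
\end{equation}
\end{theorem}

In both theorems $\sigma^2$ is the variance of $Y$, which may be much larger than that of $F$. For $Y$ itself we obtain the following tail bounds.

\begin{corollary}\label{cor}
Let $Y$ be as in (\ref{Y}) with $\sigma>0$. For either choice of sign,
\begin{align}
P\Big(\pm\frac{Y-\mu}{\sigma}\ge t\Big)&\le\exp\Big(-\frac{t\sigma}{C}\log\Big(1+\frac t\sigma\Big)\Big)&&\mbox{for $t\ge0$,}\label{tail1}\\
P\Big(\pm\frac{Y-\mu}{\sigma}\ge t\Big)&\le\exp\Big(-\frac{t^2}{2}\big(1-C(t/\sigma)^{1/7}\big)\Big)&&\mbox{for $0\le t\le\sigma$.}\label{tail2}
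\end{align}
Along any sequence of graphs, edge probabilities, hereditary families and values $t$ with $t\to\infty$ and $t/\sigma\to0$,
\begin{equation}\label{mdp}
\log P\Big(\pm\frac{Y-\mu}{\sigma}\ge t\Big)=-(1+o(1))\frac{t^2}{2}.
\end{equation}
\end{corollary}

\begin{proof}
Let $C_0$ be the constant in (\ref{bennett}), let $u=t/\sigma$, and take $\theta=\log(1+u)/(4C_0)$. Since $\log(1+u)\le u/\sqrt{1+u}$, we have $C_0\theta e^{C_0\theta}\le u/4$. Markov's inequality therefore bounds each tail by $\exp(-3\theta t\sigma/4)$, which is (\ref{tail1}). Using (\ref{cramer}) with $\theta=\pm t/\sigma$ gives (\ref{tail2}). Lastly, (\ref{cramer}) shows that $t^{-2}\log E\exp(xt(Y-\mu)/\sigma)\to x^2/2$ for every real $x$, and (\ref{mdp}) follows from the G\"artner-Ellis theorem \citep[Theorem 2.3.6]{dz}.
\end{proof}

The range $t=o(\sigma)$ in (\ref{mdp}) cannot be enlarged, since $K-1$ is binomial when $G$ is a tree with equal edge probabilities. As $Y\ge0$ and $\sigma^2\le C\mu$, inequality (\ref{tail1}) bounds the left tail by $\exp(-t^2\sigma^2/(C\mu))$ for all $t\ge0$. As $Y\le|\V|$, it bounds the right tail by $\exp(-kt^2)$ whenever $\sigma^2$ is of order $|\V|$. So these two estimates of \cite{ggr} extend to all counts (\ref{Y}), apart from the constants, which we do not optimize. For isolated vertices the earlier results have better constants, and that of \cite{raic} has a finer error term.

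Since $Eq^K$ is the partition function of the random cluster model, (\ref{cramer}) is also a second order expansion of its logarithm at $q=1$. This expansion is uniform over all finite graphs and all edge parameters, critical ones included.

Far in the right tail we can identify the best universal exponent.

\begin{theorem}\label{thm3}
For each $\gamma>0$ there is a constant $C_\gamma$, depending only on $\gamma$, such that every $Y$ as in (\ref{Y}) satisfies
\[
P(Y\ge x)\le\Big(\frac{C_\gamma\mu}{x}\Big)^{x/(2+\gamma)}\qquad\mbox{for all $x>0$.}
\]
\end{theorem}

The number $2$ cannot be lowered: when $G$ is a large matching, the number of isolated vertices can approximate twice a Poisson variable.

Bounded size bias couplings do not exist in this generality, however they are constructed. For the isolated vertices of $G(n,1/2)$, a coupling with $Y^s\le Y+r$, for an integer $r\le n$, would give $nP(Y=n)\le\mu P(Y\ge n-r)$. This implies $2^{n-1}\le n^r2^{r^2}$, which fails for fixed $r$ and large $n$.

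Our main tool is instead a martingale that always reveals the edge least likely to matter. Lemma \ref{key} shows that once every remaining edge matters with probability at least $\delta$, the remaining weight is at most about $\nu/\delta$. The increments of size about $\delta$ then contribute only about $\delta\nu$ to the variance, and these contributions can be summed over dyadic $\delta$. The lemma rests on the fact that a component survives the addition of further edges exactly when it is an isolated vertex of the contracted graph.

Several ingredients come from earlier work. Applying Jensen's inequality to the degrees of a contracted graph is familiar in network reliability; see for instance Lemma 3.6 of \cite{clp}. Lemma \ref{decomp} combines a variant of the optimal partitions of \cite{cunningham} with a death process comparison in the manner of \cite{lp}. The treatment of large components in Lemma \ref{stable} adapts the fluctuation argument of \cite{akn}, in the form given by \cite{hutchcroft}.

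\section{Proof of Theorem \ref{thm1}}

Call an edge {\em active} if it joins two distinct components, at least one of which is in $\A$. Since $\A$ is hereditary, an active edge stays active when other edges are closed. Opening an active edge lowers $Y$ by one or two. Opening any other edge changes no admissible function.

We will often let each edge $e$ open at an independent exponential time of rate $w_e$. Write $P_t$ and $E_t$ for the law and expectation at time $t$, so that $P_1=P$. Set
\[
h_e(t)=P_t(\mbox{$e$ is active})\qquad\mbox{and}\qquad W=\sum_ew_e,
\]
and note that $h_e$ is nonincreasing.

\begin{lemma}\label{key}
For each $\eta\in(0,1/20]$ there are $t_0\in(1/2,1)$ and $C_\eta<\infty$, depending only on $\eta$, such that if $h_e(t_0)\ge\delta>0$ for every edge $e$, then
\[
W\le C_\eta\,\delta^{-1-\eta}\,\nu.
\]
\end{lemma}

\begin{proof}
We may assume that there is an edge. It is active in some configuration, so $\nu>0$. Put $\nu(t)=E_tZ$ and $B(t)=\sum_ew_eh_e(t)$.

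Since $S\mapsto\min\{1,c(S)\}$ is subadditive and $\A$ is hereditary, opening an edge never increases $Z$. Hence $\nu(t)\ge\nu$ on $[0,1]$. Call a component $S\in\A$ light if $c(S)<1$. Opening an active edge that meets no light component lowers $Z$ by at least one, and the other active edges have total weight at most $Z$. Therefore
\begin{equation}\label{slope}
B(t)\le\nu(t)-\nu'(t).
\end{equation}

A component $S$ at time $t\le1$ is still a component at time $1$ with conditional probability $e^{-(1-t)c(S)}$. Also $E_t\sum_{S\in\Pi\cap\A}c(S)\le2B(t)$. Jensen's inequality now gives
\begin{equation}\label{survive}
\nu\ge E_t\sum_{S\in\Pi\cap\A}\min\{1,c(S)\}e^{-(1-t)c(S)}\ge\nu(t)\exp\Big(-\frac{2(1-t)B(t)}{\nu(t)}\Big).
\end{equation}
Let $L(t)=\log(\nu(t)/\nu)+1-t$. By (\ref{slope}) we have $-L'(t)\ge\max\{1,B(t)/\nu(t)\}$, and so (\ref{survive}) yields
\[
L(t)\le-3(1-t)L'(t).
\]
Thus $L(t)/(1-t)^{1/3}$ is nonincreasing on $[0,1)$. Since $\nu(0)\le2W$,
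\[
L(t)\le(1-t)^{1/3}\log(2eW/\nu).
\]

Take $\beta=\eta/(1+\eta)$, $t_1=1-\beta^3$ and $t_0=1-\beta^3/2$. As $B(t)$ and $\nu(t)$ are nonincreasing, integrating (\ref{slope}) over $[t_1,t_0]$ gives
\[
\delta W\le B(t_0)\le\frac{2\nu(t_1)}{t_0-t_1}\le4\beta^{-3}\,\nu\,(2eW/\nu)^\beta.
\]
Solving for $W$, and using $1/(1-\beta)=1+\eta$, proves the lemma.
\end{proof}

\paragraph{The exploration.}
Replacing an edge by parallel edges of the same total weight changes neither the law of $\Pi$ nor the function $c$, and both depend continuously on the weights. In proving inequalities between expectations we may therefore assume, by approximation, that all edges have a common probability $p\le1/2$. Their common weight $\varepsilon$ then satisfies $p\le\varepsilon\le2p$. We assume this for the rest of the paper.

We reveal edges one at a time, contracting those found open, deleting those found closed, and discarding loops. Let $H_i$ be the graph left after $i$ steps, and $\G_i$ the information revealed. Declare a set of vertices of $H_i$ to be in $\A$ if the corresponding subset of $\V$ is. This family is hereditary, and given $\G_i$ the partition $\Pi$ is produced by the same model on $H_i$. Admissible functions, and those of the form (\ref{additive}), keep these properties on $H_i$. We write $W(H_i)$, $\nu(H_i)$ and $\mu(H_i)$ for the quantities computed in $H_i$. Since deleting edges only lowers $c$,
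\begin{equation}\label{minor}
\nu(H_i)\le E(Z|\G_i)\le E(Y|\G_i)=\mu(H_i).
\end{equation}

Fix $\eta\in(0,1/20]$. The {\em score} $s_e$ of an edge of $H_i$ is $h_e(t_0)$, computed in $H_i$. At each step we reveal an edge of smallest score, breaking ties by a fixed rule. For $j\ge0$ let $\tau_j$ be the first time at which no remaining edge has score at most $2^{-j}$. Then $\tau_{j+1}\le\tau_j$, no edges remain at time $\tau_0$, and each edge revealed before time $\tau_j$ has score at most $2^{-j}$ when it is revealed.

Let $N_i$ be either of the martingales $E(Z|\G_i)$ and $E(Y|\G_i)$. By Lemma \ref{key} and (\ref{minor}),
\begin{equation}\label{weight}
W(H_{\tau_j})\le C_\eta2^{(1+\eta)j}N_{\tau_j}.
\end{equation}
For admissible $F$ let $M_i=E(F|\G_i)$, and let $D_eF$ be the value of $F$ with $e$ open minus its value with $e$ closed. If $e$ is the edge revealed in $H_i$, then
\begin{equation}\label{increment}
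M_{i+1}-M_i=(X_e-p)E(D_eF|\G_i),\qquad\mbox{where}\qquad|E(D_eF|\G_i)|\le\frac{3h_e(1)}{1-p}\le6s_e.
\end{equation}
The same holds for $N_i$, because $Y$ and $Z$ are admissible.

\begin{lemma}\label{stages}
There is $b>0$, depending only on $\eta$, such that for $j\ge0$, $\theta\in\mathbb{R}$ and $\lambda\ge0$ with $u=|\theta|+\lambda\le b2^{(1-\eta)j}$,
\[
\log E\exp\big(\theta(M_{\tau_j}-M_0)+\lambda N_{\tau_j}\big)\le\Big(\lambda+\frac{u^2}{b2^{(1-\eta)j}}\Big)N_0.
\]
\end{lemma}

\begin{proof}
Let $a_k=144C_\eta2^{-(1-\eta)k}$, and choose $b\le1/12$ so that $4\sum_{k\ge j}a_k\le1/(b2^{(1-\eta)j})$ for all $j$. Define $\lambda_j=\lambda$ and $\lambda_{k+1}=\lambda_k+a_k(|\theta|+\lambda_k)^2$ for $k\ge j$. By induction on $k$,
\begin{equation}\label{lambda}
\lambda_k\le\lambda+\frac{u^2}{b2^{(1-\eta)j}}\qquad\mbox{and}\qquad|\theta|+\lambda_k\le2u\le2^k/6.
\end{equation}

Between times $\tau_{k+1}$ and $\tau_k$ there are at most $W(H_{\tau_{k+1}})/p$ steps. By (\ref{increment}), each changes $\theta M+\lambda_kN$ by $x(X_e-p)$, where $x$ is predictable and $|x|\le6(|\theta|+\lambda_k)2^{-k}\le1$. For $|x|\le1$ we have $Ee^{x(X_e-p)}\le\exp(p(e^x-1-x))\le\exp(px^2)$. Together with (\ref{weight}) this gives
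\begin{align*}
\log E\Big(e^{\theta(M_{\tau_k}-M_{\tau_{k+1}})+\lambda_k(N_{\tau_k}-N_{\tau_{k+1}})}\,\Big|\,\G_{\tau_{k+1}}\Big)
&\le36(|\theta|+\lambda_k)^24^{-k}W(H_{\tau_{k+1}})\\
&\le(\lambda_{k+1}-\lambda_k)N_{\tau_{k+1}}.
\end{align*}
Hence $E\exp(\theta(M_{\tau_k}-M_0)+\lambda_kN_{\tau_k})$ is nondecreasing in $k\ge j$.

Only finitely many scores can occur, so for large $k$ all edges revealed before time $\tau_k$ have score zero. Then $M_{\tau_k}=M_0$ and $N_{\tau_k}=N_0$ by (\ref{increment}), and (\ref{lambda}) completes the proof.
\end{proof}

Lemma \ref{stages} with $j=0$ handles small $\theta$. For large $\theta$ we stop the exploration earlier and apply the following lemma to the graph that remains.

\begin{lemma}\label{decomp}
For each $s\ge1$ there are a set of edges $D$ and an integer $k\ge0$ with
\[
w(D)\le8se^{4s}\nu\qquad\mbox{and}\qquad k\le e^{2s}\mu
\]
such that the value $Y'$ of $Y$ after closing all edges of $D$ is always at least $k$, and
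\[
\log Eq^{Y'-k}\le(q-1)e^{-s}W\qquad\mbox{for all $q\ge1$.}
\]
\end{lemma}

\begin{proof}
For a collection $\PP$ of disjoint members of $\A$, write $\partial\PP=\bigcup_{S\in\PP}\partial S$. Choose $\PP$ to minimize $w(\partial\PP)-s|\PP|$, and let $D=\partial\PP$ and $k=|\PP|$. If $S\in\PP$ and all of $\partial S$ is closed, then $S$ is a union of components belonging to $\A$. Hence $Y'\ge k$, and
\begin{equation}\label{packing}
\mu\ge\sum_{S\in\PP}e^{-c(S)}\qquad\mbox{and}\qquad\nu\ge\sum_{S\in\PP}\min\{1,c(S)\}e^{-c(S)}.
\end{equation}

Comparison with the empty collection gives $\sum_{S\in\PP}c(S)\le2w(D)\le2sk$, so $\mu\ge ke^{-2s}$ by Jensen's inequality. Next let $\PP'=\{S\in\PP:c(S)\le4s\}$. Then $|\PP\setminus\PP'|\le w(D)/(2s)$, so minimality gives $w(\partial\PP')\ge w(D)/2$. On $\PP'$ we have $\min\{1,c(S)\}\ge c(S)/(4s)$, and (\ref{packing}) yields $\nu\ge e^{-4s}w(D)/(8s)$.

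Now open the edges outside $D$ in continuous time, and let $R_t$ be the value of $Y'-k$ at time $t$. If $\mathcal{Q}$ is the current collection of components in $\A$, minimality gives
\[
w(\partial\mathcal{Q}\setminus D)\ge w(\partial\mathcal{Q})-w(D)\ge sR_t.
\]
Thus $R_0\le W$, and $R_t$ drops by at least one at rate at least $sR_t$. The function $x(t)=1+(q-1)e^{-s(1-t)}$ satisfies $x'=s(x-1)$, so $x(t)^{R_t}$ is a supermartingale. Consequently $Eq^{R_1}\le x(0)^W\le\exp((q-1)e^{-s}W)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We begin with the lower bound in (\ref{variance}). Number the edges, and let $g_i$ be the conditional probability, given $X_{<i}$, that edge $i$ is active in the configuration $(X_{<i},0,X_{>i})$. The martingale decomposition of $Y$ in this fixed order gives $\sigma^2\ge p(1-p)\sum_iEg_i^2$.

Let $X'$ be an independent copy of $X$, and add its open edges to $X$ in decreasing order of index. If edge $i$ changes $Y$, then $X'_i=1$, $X_i=0$, and the edge is active in both $(X_{<i},0,X_{>i})$ and $(X_{<i},0,X'_{>i})$. This event has probability $p(1-p)Eg_i^2$, so the expected total decrease of $Y$ is at most $2\sigma^2$.

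On the other hand, suppose that several components of $X$ merge into one, and that $r$ of them are in $\A$. The decrease is $r$ if the union is not in $\A$. Otherwise $r\ge2$ and the decrease is $r-1\ge r/2$. Hence
\[
2\sigma^2\ge\frac12E\sum_{S\in\Pi\cap\A}(1-e^{-c(S)})\ge\frac{1-e^{-1}}{2}\,\nu,
\]
and $\sigma^2\ge\nu/7$.

Now take $\eta=1/20$ and $N_i=E(Z|\G_i)$. Lemma \ref{stages} with $j=0$ and $\lambda=0$ shows that, for every admissible $F$,
\begin{equation}\label{small}
\log Ee^{\theta(F-EF)}\le\theta^2\nu/b\qquad\mbox{for $|\theta|\le b$.}
\end{equation}
Letting $\theta\to0$ gives $\Var(F)\le2\nu/b$, which completes the proof of (\ref{variance}).

For general $\theta$, take $D$ and $k$ from Lemma \ref{decomp}. Let $F^*$ be the value of $F$ when exactly the edges of $D$ are closed. To reach that configuration from $X$, first close the open edges of $D$, and then open the remaining edges outside $D$ one by one. In the second phase $F$ changes only when $Y$ drops, which happens at most $Y'-k$ times. So $|F-F^*|\le3T$, where $T=\sum_{e\in D}X_e+(Y'-k)$. The two parts of $T$ are independent. With $\rho=8se^{4s}\nu+e^{-s}W$, we therefore have $\log Ee^{xT}\le(e^x-1)\rho$ for $x\ge0$, and $ET\le\rho$. It follows that
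\begin{equation}\label{crude}
\log Ee^{\theta(F-EF)}\le(e^{3|\theta|}-1+3|\theta|)\rho\le2e^{3|\theta|}\big(8se^{4s}\nu+e^{-s}W\big).
\end{equation}

Apply (\ref{crude}) to $H_{\tau_j}$ with $j\ge9$ and $e^s=2^{j/6}$. By (\ref{minor}) and (\ref{weight}), for an absolute constant $C_1$,
\[
\log E\big(e^{\theta(F-M_{\tau_j})}\,\big|\,\G_{\tau_j}\big)\le\lambda N_{\tau_j},\qquad\mbox{where}\qquad\lambda=C_1e^{3|\theta|}2^{9j/10}.
\]
Choose the least $j\ge9$ for which $|\theta|+\lambda\le b2^{19j/20}$. Then $2^j\le Ce^{60|\theta|}$, and Lemma \ref{stages} gives
\[
\log Ee^{\theta(F-EF)}\le2b2^{19j/20}\nu\le Ce^{60|\theta|}\nu.
\]
We use this bound for $|\theta|>b$ and (\ref{small}) for $|\theta|\le b$. As $\nu\le7\sigma^2$, we obtain (\ref{bennett}).
\end{proof}

\section{Proof of Theorem \ref{thm2}}

We first show that a small change of measure has a small effect on the mean influence of a typical edge. All constants implicit in $O(\cdot)$ are absolute.

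\begin{lemma}\label{stable}
Let $F=\sum_{S\in\Pi}f(S)$ with $|f|\le1$, and let $0<\alpha\le1/2$. Let $Q$ be a law on configurations under which the conditional probability that any edge is open, given all the others, is within $\alpha p$ of $p$. Then
\[
\sum_e\varepsilon\,|E_QD_eF-ED_eF|\le CW\alpha^{1/3}.
\]
\end{lemma}

\begin{proof}
Choose signs $\xi_e\in\{-1,1\}$ with $\xi_e(E_QD_eF-ED_eF)\ge0$, and put
\[
U=\sum_e\varepsilon\xi_e(1-X_e)D_eF.
\]
Since $D_eF$ does not depend on $X_e$, we have $E_Q((1-X_e)D_eF)=(1-p)E_QD_eF+O(\alpha)$. It therefore suffices to prove that $|E_QU-EU|\le CW\alpha^{1/3}$.

Let $d_v$ be the total weight of the edges at $v$, let $d(S)=\sum_{v\in S}d_v$, and let $S_v$ be the component of $v$. With $m=\alpha^{-2/3}$, set $f_0(S)=f(S)e^{-d(S)/m}$ and $f_1=f-f_0$. Write $F=F_0+F_1$ and $U=U_0+U_1$ accordingly.

For the first part we have
\[
U_0=\sum_{e=xy:\,S_x\ne S_y}\varepsilon\xi_e\big(f_0(S_x\cup S_y)-f_0(S_x)-f_0(S_y)\big).
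\]
Suppose that two components $S$ and $T$ merge. The summand of an edge from $S$ to a third component changes by at most $4\varepsilon e^{-d(S)/m}$, and likewise for $T$. The summand of an edge from $S$ to $T$ changes by at most $2\varepsilon(e^{-d(S)/m}+e^{-d(T)/m})$. No other summand changes. So altering one edge changes $U_0$ by at most $4d(S)e^{-d(S)/m}+4d(T)e^{-d(T)/m}\le3m$. Sampling the edges in turn couples $Q$ and $P$ with at most $\alpha W$ disagreements in expectation. Hence
\begin{equation}\label{U0}
|E_QU_0-EU_0|\le3m\alpha W.
\end{equation}

For the second part, let $n_e$ be the sum of $f_1$ over the one or two components that meet $e$. Then $|n_e|\le2$ and $D_eF_1=D_en_e$. Conditioning on the other edges shows that
\[
pE_Q\big((1-X_e)D_eF_1\big)=E_Q\big((X_e-p)n_e\big)+O(\alpha p).
\]
Let $J(S)$ be the sum of $\xi_e(X_e-p)$ over the edges with at least one endpoint in $S$. Multiplying by $\xi_e$ and summing over $e$ gives
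\[
\frac p\varepsilon E_QU_1=E_Q\sum_{S\in\Pi}f_1(S)J(S)+O(\alpha W).
\]
As $|f_1(S)|\le d(S)/\max\{m,d(S)\}$, we deduce that
\begin{equation}\label{U1}
|E_QU_1|\le2\sum_vd_v\,E_Q\frac{|J(S_v)|}{\max\{m,d(S_v)\}}+C\alpha W.
\end{equation}

Fix $v$ and explore its component one edge at a time. This reveals exactly the edges meeting $S_v$, and their number is at most $d(S_v)/\varepsilon$. Under $Q$, the sum of the terms $\xi_e(X_e-p)$ seen in the first $k$ steps is a martingale $I_k$ plus a drift of absolute value at most $\alpha pk$. We keep $I_k$ constant once the exploration has ended. The drift contributes at most $\alpha$ to the ratio in (\ref{U1}). The increments of $I_k$ have conditional variance at most $2\varepsilon$, so by Doob's inequality
\[
E_Q\sup_k\frac{I_k^2}{\max\{m,\varepsilon k\}^2}\le\sum_{l\ge0}\frac{E_Q\max_{\varepsilon k\le2^{l+1}m}I_k^2}{4^lm^2}\le\sum_{l\ge0}\frac{8\cdot2^{l+1}m}{4^lm^2}=\frac{32}{m}.
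\]
Since $\sum_vd_v=2W$, we get $|E_QU_1|\le CW(m^{-1/2}+\alpha)$. The same bound holds with $P$ in place of $Q$. With (\ref{U0}) and the choice of $m$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Take $\eta=1/20$ and $N_i=E(Z|\G_i)$. Fix an absolute constant $\theta_0>0$ with
\[
\theta_0\le b/2\qquad\mbox{and}\qquad e^{-3\theta_0}\ge2(1-2^{-t_0}),
\]
which is possible because $t_0<1$. For $|\theta|>\theta_0$, inequality (\ref{cramer}) follows from (\ref{bennett}), whose left side is nonnegative, and the bound $\Var(F)\le C\sigma^2$. So let $0<|\theta|\le\theta_0$.

For a graph $H$ obtained by revealing some edges, let $E_H$ denote expectation in the model on $H$. Let $P_H^\theta$ be the law with density proportional to $e^{\theta F}$, with expectation $E_H^\theta$, and define
\[
\Delta(H)=\theta\,(E_H^\theta F+E_HF)-2\log E_He^{\theta F}.
\]
If $\Lambda(\theta)=\log Ee^{\theta(F-EF)}$, then $\Delta(G)=\theta\Lambda'(\theta)-2\Lambda(\theta)$, a quantity that vanishes for a normal variable. We bound it one edge at a time.

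Under $P_H^\theta$, the conditional probability that an edge is open given the others lies between $pe^{-3|\theta|}$ and $pe^{3|\theta|}$. So Lemma \ref{stable} applies with $\alpha=4|\theta|$. Moreover, by convexity in $p\in[0,1/2]$,
\[
1-(1-p)^{t_0}\le2(1-2^{-t_0})p\le pe^{-3|\theta|}.
\]
Sampling the edges in turn thus shows that $P_H^\theta$ stochastically dominates the model on $H$ at time $t_0$. Being active is a decreasing event, and hence
\begin{equation}\label{dominate}
P_H^\theta(\mbox{$e$ is active})\le s_e.
\end{equation}

Let $H'$ be the graph obtained from $H$ by revealing an edge $e$. Put
\[
a=E_HD_eF,\qquad\ell=\log E_H^\theta\big(e^{\theta D_eF}\,\big|\,X_e=0\big)\qquad\mbox{and}\qquad\psi(x)=\log(1-p+pe^x).
\]
Then $|\ell|\le3|\theta|$, and $\ell$ is the value of $\log E_{H'}e^{\theta F}$ with $e$ open minus its value with $e$ closed. The tilted probability that $e$ is open is therefore $p'=\psi'(\ell)$, and
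\begin{align*}
\Delta(H)-E_H^\theta\Delta(H')&=-\theta(p'-p)a+2\big(p'\ell-\psi(\ell)\big)\\
&=(p'-p)(\ell-\theta a)+\big(\ell(\psi'(\ell)+\psi'(0))-2\psi(\ell)\big).
\end{align*}
On $[-1,1]$ both $\psi''$ and $\psi'''$ are $O(p)$. Taylor's theorem gives
\begin{equation}\label{step}
|\Delta(H)-E_H^\theta\Delta(H')|\le Cp|\ell|\big(|\ell-\theta a|+\ell^2\big).
\end{equation}

We use (\ref{step}) in two ways. First, (\ref{dominate}) and $P_H^\theta(X_e=0)\ge1/4$ give $|\ell|\le C|\theta|s_e$, while $|a|\le6s_e$ by (\ref{increment}). Hence
\begin{equation}\label{step1}
|\Delta(H)-E_H^\theta\Delta(H')|\le Cp\,\theta^2s_e^2.
\end{equation}
Second, under $P_H^\theta$, conditioning on $X_e=0$ changes the law of the other edges by a density $1+O(|\theta|)$. Therefore
\[
\ell-\theta a=\theta\,(E_H^\theta D_eF-E_HD_eF)+O(\theta^2).
\]
By Lemma \ref{stable}, if $H$ has an edge then it has one with $|\ell-\theta a|\le C|\theta|^{4/3}$. For that edge the right side of (\ref{step}) is at most $Cp|\theta|^{7/3}$. Since $\Delta(H)=0$ when $H$ has no edges, induction on the number of edges yields
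\begin{equation}\label{step2}
|\Delta(H)|\le CW(H)|\theta|^{7/3}.
\end{equation}

Now run the exploration of Section 2, with the same scores, on a configuration drawn from $P^\theta=P_G^\theta$. For any stopping time $\tau$, Jensen's inequality, the Cauchy-Schwarz inequality and (\ref{small}) give
\[
\exp\Big(\frac b2E^\theta N_\tau\Big)\le E\big(e^{\theta(F-EF)}e^{bN_\tau/2}\big)\le\big(Ee^{2\theta(F-EF)}\big)^{1/2}\big(Ee^{bZ}\big)^{1/2}\le e^{C\nu}.
\]
So (\ref{weight}) implies that $E^\theta W(H_{\tau_k})\le C2^{(1+\eta)k}\nu$ for all $k$. Applying (\ref{step1}) to the steps before time $\tau_j$, and (\ref{step2}) to $H_{\tau_j}$, we find
\begin{align*}
|\Delta(G)|&\le C\theta^2\sum_{k\ge j}4^{-k}E^\theta W(H_{\tau_{k+1}})+C|\theta|^{7/3}E^\theta W(H_{\tau_j})\\
&\le C\theta^2\nu\big(2^{-(1-\eta)j}+2^{(1+\eta)j}|\theta|^{1/3}\big).
\end{align*}
Choose $j\ge0$ with $|\theta|^{-1/6}\le2^j<2|\theta|^{-1/6}$. Since $(1-\eta)/6>1/7$, we obtain
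\[
\Big|\frac{d}{d\theta}\frac{\Lambda(\theta)}{\theta^2}\Big|=\frac{|\Delta(G)|}{|\theta|^3}\le C\nu|\theta|^{-6/7}\qquad\mbox{for $0<|\theta|\le\theta_0$.}
\]
As $\Lambda(\theta)/\theta^2\to\Var(F)/2$ when $\theta\to0$, and $\nu\le7\sigma^2$, integration gives (\ref{cramer}).
\end{proof}

\section{Proof of Theorem \ref{thm3}}

\begin{proof}
We may assume that $\gamma\le1$ and $\mu>0$. Use the exploration with $\eta=\gamma/30$ and $N_i=E(Y|\G_i)$. For $q\ge e$, define $s$ and $j$ by
\[
e^s=q^{1+\gamma/4}\qquad\mbox{and}\qquad q^{2+\gamma}\le2^j<2q^{2+\gamma}.
\]
Apply Lemma \ref{decomp} to $H_{\tau_j}$. Using $Y\le Y'$, (\ref{minor}) and (\ref{weight}), we get
\[
\log E(q^Y|\G_{\tau_j})\le\lambda N_{\tau_j},\qquad\mbox{where}\qquad\lambda=e^{2s}\log q+C_\eta\,qe^{-s}2^{(1+\eta)j}.
\]
Since $\eta(2+\gamma)\le\gamma/10$,
\[
\lambda\le q^{2+\gamma/2}\log q+4C_\eta\,q^{2+17\gamma/20},\qquad\mbox{whereas}\qquad2^{(1-\eta)j}\ge q^{2+9\gamma/10}.
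\]
Thus $\lambda\le b2^{(1-\eta)j}$ once $q$ exceeds a value depending only on $\gamma$. Lemma \ref{stages} with $\theta=0$ then gives $\log Eq^Y\le2\lambda\mu$. As $Eq^Y$ increases with $q$, there is a constant $C'_\gamma$ such that
\[
\log Eq^Y\le C'_\gamma\,q^{2+\gamma}\mu\qquad\mbox{for all $q\ge1$.}
\]
By the approximation in Section 2, this holds for arbitrary edge probabilities. For $x\ge\mu$, Markov's inequality with $q=(x/\mu)^{1/(2+\gamma)}$ gives $P(Y\ge x)\le e^{C'_\gamma x}(\mu/x)^{x/(2+\gamma)}$. This is the claim with $C_\gamma=e^{3C'_\gamma}$, and for $x<\mu$ the claimed bound exceeds one.
\end{proof}

\end{document}
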